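# On principal minors of preconditioned M-matrices and comparability graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a nonsingular M-matrix and let $I+S$ be the preconditioner that eliminates a prescribed pattern of its off-diagonal entries. For the tridiagonal pattern, Noutsos and Tzoumas [JCAM 188 (2006) 89–106] found that no principal minor of $(I+S)A$ exceeds the corresponding minor of $A$, and they expected their analysis to extend to other symmetric patterns. We prove that the inequality holds for a symmetric pattern together with all its block versions if and only if the pattern is a comparability graph. The characterization is unchanged if $A$ is required to be symmetric. Without blocks, a band pattern of order $n$ and half-bandwidth $m\ge1$ has the property exactly when $m=1$ or $n\le 2m+2$. For the pentadiagonal pattern the determinant can grow by a factor exponential in $n$. For an arbitrary pattern, a principal minor of order $k$ grows at most by the factor $k^k/k!\le e^{k-1}$, and no factor smaller than $3^{\lfloor (k-1)/3\rfloor}$ is valid for all patterns.

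*MSC:* Primary 65F10; secondary 15A15, 05C50

*Keywords:* M-matrices; Elimination preconditioners; Determinantal inequalities; Comparability graphs

## 1. Introduction and preliminaries

Let the coefficient matrix of the system

$$Ax=b \tag{1.1}$$

be a nonsingular M-matrix with index set $V=\{1,\dots,n\}$. We use the standard properties of such matrices [3], and call $A$ a *Stieltjes matrix* if it is also symmetric. The submatrix with rows $\alpha$ and columns $\beta$ is $A[\alpha,\beta]$, and $A[\alpha]=A[\alpha,\alpha]$.

A *pattern* is a family of sets $K_i\subseteq V\setminus\{i\}$, $i=1(1)n$. Its *elimination preconditioner* is $P=I+S$, where

$$S[i,K_i]=-A[i,K_i]\,A[K_i]^{-1},\qquad s_{ij}=0\quad (j\notin K_i). \tag{1.2}$$

Thus row $i$ of $\widetilde A=PA$ vanishes in the columns $K_i$. A pattern is *symmetric* if $j\in K_i$ implies $i\in K_j$. We then identify it with the graph in which $K_i$ is the set of neighbours of $i$.

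Milaszewicz [12] used the pattern formed by one column, and Gunawardena et al. [9] the one formed by the first superdiagonal. Noutsos and Tzoumas [13] treated the general case (1.2) and proved comparison theorems for the Jacobi and Gauss–Seidel methods; see [15] for later comparisons of this kind. Up to a row scaling, $P$ is the incomplete sparse approximate inverse of [2].

The study of Krylov subspace methods in [13] rests on the inequality

$$0<\det\widetilde A[\alpha]\le\det A[\alpha]\qquad\text{for all }\alpha\subseteq V. \tag{1.3}$$

It is stated in [13, Lemma 4.1] for the tridiagonal pattern, and the proof is written out there for the leading minors. It implies that no elementary symmetric function of the eigenvalues is increased by the preconditioning. Its authors expected the analysis to carry over to the other symmetric patterns. We call a pattern *minor-reducing* if (1.3) holds for every nonsingular M-matrix, and we ask how far this property extends.

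We know of no earlier answer. For the full pattern, $\det\widetilde A\le\det A$ is the classical Hadamard inequality for the inverse M-matrix $A^{-1}$, a consequence of the Hadamard–Fischer inequalities (see [4]). Reusken [14] and Ipsen and Lee [10] bound determinants by means of sparse approximate inverses, but they use triangular factors for positive definite matrices. Here $P$ is in general neither triangular nor symmetric, even when $A$ and the pattern are symmetric.

The answer involves partial orders. A graph is a *comparability graph* if its vertices can be partially ordered so that two distinct vertices are adjacent exactly when they are comparable. Bipartite graphs and complete graphs are examples, and the class is closed under taking induced subgraphs.

The paper proceeds as follows. In Section 2 we expand $\log\det P$ over closed walks and prove a strengthened form of (1.3) for all comparability graphs. In Section 3 we show that every other graph has a block version on which (1.3) fails for a Stieltjes matrix. We also settle the usual band and grid patterns without blocks. In Section 4 we bound the size of the failure for arbitrary patterns. Section 5 contains a numerical example of order 7. Our results concern minors and symmetric functions of eigenvalues, and we make no claim about iteration counts.

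We need two preliminary facts. First, let $D_1,D_2$ be positive diagonal matrices. Replacing $A$ by $D_1AD_2$ replaces $P$ by $D_1PD_1^{-1}$ and $\widetilde A$ by $D_1\widetilde AD_2$, so the ratios of the minors in (1.3) do not change. Hence we may normalize the diagonal of $A$ to one whenever convenient, keeping symmetry if it is present. Then

$$A=I-B,\qquad B\ge0,\qquad b_{ii}=0,\qquad \rho(B)<1. \tag{1.4}$$

Second, give a walk $u_0,u_1,\dots,u_k$ in $V$, $k\ge1$, the weight $b_{u_0u_1}\cdots b_{u_{k-1}u_k}$. Write $\widetilde A=I-B'$, so that $B'=B+SB-S$. Expanding $A[K_i]^{-1}$ in its Neumann series gives:

**(W1)** $s_{ij}$ is the total weight of the walks from $i$ to $j$ with $u_1,\dots,u_k\in K_i$.

**(W2)** $b'_{ij}$ is the total weight of the walks from $i$ to $j$ with $u_1,\dots,u_{k-1}\in K_i$ and $u_k\notin K_i$.

In particular $P\ge I$ entrywise and $B'\ge0$. If $y>0$ and $Ay>0$, then $\widetilde Ay>0$. So $\widetilde A$ is a nonsingular M-matrix and $\rho(B')<1$, as shown in [13]. The first inequality in (1.3) therefore holds for every pattern.

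## 2. Extending the inequality to comparability graphs

Throughout this section $A$ has the form (1.4).

### 2.1. An expansion of the determinant

Let the pattern be arbitrary. For $u\in V$ define $\varphi_u:V\to V$ by

$$\varphi_u(v)=\begin{cases}v,& u\in K_v,\\ u,& u\notin K_v.\end{cases} \tag{2.1}$$

For a word $w=u_1\dots u_k$ over $V$, of length $|w|=k\ge1$, put

$$\varphi_w=\varphi_{u_k}\circ\dots\circ\varphi_{u_1},\qquad b(w)=b_{u_ku_1}b_{u_1u_2}\cdots b_{u_{k-1}u_k}.$$

Let $f(w)$ be the number of fixed points of $\varphi_w$ in the set $\{u_1,\dots,u_k\}$ of letters of $w$.

The classical identity $-\log\det(I-B)=\sum_{k\ge1}\operatorname{tr}(B^k)/k$ reads

$$-\log\det A=\sum_w\frac{b(w)}{|w|}. \tag{2.2}$$

This is the total mass of the random walk loop measure [11, Chapter 9]. Elimination changes only the multiplicity with which each word is counted.

**Theorem 2.1.** *For every pattern,*

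$$-\log\det\widetilde A=\sum_w f(w)\frac{b(w)}{|w|},\qquad -\log\det P=\sum_w\bigl(f(w)-1\bigr)\frac{b(w)}{|w|}. \tag{2.3}$$

*Both series converge absolutely.*

**Proof.** Convergence follows from (2.2) and $0\le f(w)\le n$. By (2.2) it suffices to prove the first identity.

Extend a word $w$ of length $k$ to a $k$-periodic sequence $(u_t)_{t\in\mathbb Z}$. A *marking* of $w$ is a nonempty set $T\subseteq\mathbb Z$ with $T+k=T$ and the following property: for each $t\in T$, the next element of $T$ is the least $t'>t$ with $u_{t'}\notin K_{u_t}$. The *size* of $T$ is its number of elements in one period of length $k$.

By (W2), $\operatorname{tr}(B'^r)$ is the sum of $b(w)$ over all pairs $(w,T)$ in which $T$ is a marking of $w$ of size $r$ with $0\in T$. Fix $k$ and $r$, and let $\sigma_{k,r}$ be the sum of $b(w)$ over all pairs with $|w|=k$ and $T$ of size $r$. Cyclic shifts preserve $b(w)$. Hence the part of this sum in which $t\in T$ does not depend on $t$. Summation over $t=0(1)k-1$ shows that this part is $r\sigma_{k,r}/k$. All terms are nonnegative, so

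$$-\log\det\widetilde A=\sum_r\frac{\operatorname{tr}(B'^r)}r=\sum_{k,r}\frac{\sigma_{k,r}}k .$$

It remains to show that $w$ has exactly $f(w)$ markings.

The fixed points $v_0$ of $\varphi_w$ correspond bijectively to the $k$-periodic solutions of

$$v_t=\varphi_{u_t}(v_{t-1}),\qquad t\in\mathbb Z. \tag{2.4}$$

Given such a solution, let $T=\{t:u_t\notin K_{v_{t-1}}\}$. If $T$ is empty, then $v_t$ is constant and every letter lies in $K_{v_0}$, so $v_0$ is not a letter of $w$. If $T$ is nonempty, then (2.1) gives

$$v_t=u_s,\qquad\text{where } s=\max\{s'\in T:s'\le t\}. \tag{2.5}$$

In this case $v_0$ is a letter of $w$ and $T$ is a marking. Conversely, for any marking $T$, formula (2.5) defines a $k$-periodic solution of (2.4) whose associated set is $T$. This is the required bijection. □

Other principal minors reduce to full determinants. Let $P_\alpha$ be the elimination preconditioner of $A[\alpha]$ for the pattern $(K_i\cap\alpha)_{i\in\alpha}$.

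**Lemma 2.1.** *For every pattern and every nonempty $\alpha\subseteq V$,*

$$\det\widetilde A[\alpha]\le\det P_\alpha\,\det A[\alpha].$$

**Proof.** Write $P_\alpha A[\alpha]=I-B'_\alpha$. By (W2), $B'_\alpha$ counts those walks counted by $B'[\alpha]$ that stay in $\alpha$. Thus $0\le B'_\alpha\le B'[\alpha]$. The trace series gives $-\log\det(I-B'_\alpha)\le-\log\det(I-B'[\alpha])$. □

### 2.2. Comparability patterns

**Lemma 2.2.** *If the pattern is a comparability graph, then $f(w)\ge1$ for every word $w$.*

**Proof.** Let $\preceq$ be a partial order that defines the graph. Then $\varphi_u$ fixes every element comparable with $u$, including $u$ itself, and sends all other elements to $u$.

We claim that $\varphi_u$ preserves the order. Let $v\preceq v'$. If both or neither are comparable with $u$, the claim is clear. If only $v$ is, then $u\preceq v$ is impossible, since it would give $u\preceq v'$. So $\varphi_u(v)=v\preceq u=\varphi_u(v')$. If only $v'$ is, then likewise $\varphi_u(v)=u\preceq v'=\varphi_u(v')$.

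Hence $\varphi_w$ preserves the order. It also maps the set of letters of $w$ into itself. Let $u$ be the last letter of $w$. Since $\varphi_w(u)$ is a value of $\varphi_u$, it is comparable with $u$. As in the fixed point theorem of Abian and Brown [1], the sequence $u,\varphi_w(u),\varphi_w^2(u),\dots$ is then monotone. It lies in a finite set, so it reaches a fixed point, and this is a letter of $w$. □

**Theorem 2.2.** *Let the pattern be a comparability graph with edge set $E$, and let $A$ be a nonsingular M-matrix with unit diagonal.*

(a) *For every $\alpha\subseteq V$,*

$$0<\det\widetilde A[\alpha]\le\det A[\alpha]\prod_{\{i,j\}\in E,\ i,j\in\alpha}(1-a_{ij}a_{ji}). \tag{2.6}$$

*In particular, the pattern is minor-reducing.*

(b) *On the set of such matrices, $\det P$ is a nonincreasing function of each $|a_{ij}|$, $i\neq j$.*

**Proof.** By Lemma 2.2, all coefficients in the second series of (2.3) are nonnegative. This proves (b).

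If $\{i,j\}\in E$, then $\varphi_i$ and $\varphi_j$ fix both $i$ and $j$. So $f=2$ on the words $(ij)^r$ and $(ji)^r$, $r\ge1$. These words contribute

$$\sum_{r\ge1}2\cdot\frac{(b_{ij}b_{ji})^r}{2r}=-\log(1-a_{ij}a_{ji})$$

to $-\log\det P$. Discarding all other words gives $\det P\le\prod_{\{i,j\}\in E}(1-a_{ij}a_{ji})$. Apply this to $A[\alpha]$ and the subgraph induced on $\alpha$, and use Lemma 2.1, to obtain (a). □

We remark that (2.6) is an equality when $\alpha=V$ and the edges form a matching. It sharpens [13, Lemma 4.1] already for the tridiagonal pattern. Summing it over $|\alpha|=k$ extends the eigenvalue inequalities [13, (4.8)] to every comparability graph.

## 3. Patterns for which the inequality fails

### 3.1. A construction with Stieltjes matrices

Call a nonempty set of vertices of a graph *co-connected* if it induces a connected subgraph of the complementary graph. An *odd ring* of length $\ell$, where $\ell\ge3$ is odd, consists of pairwise disjoint co-connected sets $C_k$ and vertices $e_k,p_k\in C_k$, indexed modulo $\ell$, such that for every $k$:

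**(R1)** $p_k$ is adjacent to every vertex of $C_{k+1}$;

**(R2)** $p_k$ is nonadjacent to some vertex of $C_{k+2}$;

**(R3)** $e_{k+1}$ is nonadjacent to some vertex of $C_k$.

We shall couple the unknowns strongly inside each $C_k$ and weakly between consecutive sets. Although the matrix is symmetric, these conditions make $S$ tend to a matrix that runs around the ring in one direction only.

**Lemma 3.1.** *Suppose that a symmetric pattern contains $h$ vertex-disjoint odd rings of length $\ell$. Then the supremum of $\det P$ over the irreducible Stieltjes matrices with unit diagonal is at least $(1+2^{-\ell})^h$.*

**Proof.** By (1.2), the preconditioner of a direct sum is the direct sum of the preconditioners for the induced patterns. We use an identity block on the vertices outside the rings. A small symmetric perturbation then makes the matrix irreducible, and a symmetric scaling normalizes its diagonal. Since $P$ depends continuously on $A$, it suffices to treat one ring with $V=\bigcup_kC_k$, without normalizing the diagonal.

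Let $L$ be the direct sum of the Laplacian matrices of the complementary graphs on the sets $C_k$. Let $F$ be the symmetric $0$–$1$ matrix whose ones are in the positions $(p_k,e_{k+1})$ and $(e_{k+1},p_k)$. Let $D$ be the diagonal matrix of the row sums of $F$. For $0<\theta<1$ and $\varepsilon>0$ put

$$A_\varepsilon=L+\varepsilon Q,\qquad Q=D-\theta F. \tag{3.1}$$

This is a symmetric, irreducibly diagonally dominant Z-matrix with positive diagonal. Hence it is a Stieltjes matrix.

Fix $i\in C_k$. The nonzero off-diagonal entries of $L$ lie outside the pattern, so $L[i,K_i]=0$. Therefore

$$S[i,K_i]=\theta F[i,K_i]\cdot\varepsilon A_\varepsilon[K_i]^{-1}. \tag{3.2}$$

Call $C_j$ *full* if $C_j\subseteq K_i$. Let the columns of $Z$ be the indicator vectors, in $\mathbb R^{K_i}$, of the full sets. Every proper principal submatrix of the Laplacian of a connected graph is positive definite. So the columns of $Z$ form a basis of $\ker L[K_i]$.

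The matrix $R=Z^{\mathrm T}Q[K_i]Z$ is the principal submatrix, indexed by the full sets, of the periodic tridiagonal matrix of order $\ell$ with entries $-\theta,2,-\theta$. It is positive definite. Block inversion with respect to $\ker L[K_i]$ and its orthogonal complement gives

$$\lim_{\varepsilon\to0}\varepsilon A_\varepsilon[K_i]^{-1}=ZR^{-1}Z^{\mathrm T}, \tag{3.3}$$

where the limit is zero if no set is full.

Row $i$ of $F$ has a one in column $p_{k-1}$ if $i=e_k$, a one in column $e_{k+1}$ if $i=p_k$, and no other nonzero entry. If $i=e_k$, then $C_{k-1}$ is not full by (R3), so the first of these entries contributes nothing to $F[i,K_i]Z$. Hence row $i$ of $S$ tends to zero unless $i=p_k$.

Let $i=p_k$. Then $C_{k+1}$ is full by (R1), $C_{k+2}$ is not full by (R2), and $C_k$ is not full because it contains $i$. So the row and column of $R$ that belong to $C_{k+1}$ contain only the diagonal entry $2$. By (3.2) and (3.3), row $p_k$ of $S$ tends to $\theta/2$ times the indicator vector of $C_{k+1}$.

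Expand the determinant of $\lim P$ along the rows other than $p_1,\dots,p_\ell$, which are rows of the identity. With $\Pi_\ell$ the cyclic shift matrix of order $\ell$, we get

$$\lim_{\varepsilon\to0}\det P=\det\Bigl(I+\frac\theta2\Pi_\ell\Bigr)=1+\Bigl(\frac\theta2\Bigr)^\ell,$$

because $\ell$ is odd. Now let $\theta\to1$. □

### 3.2. The characterization

For a graph $G$ on $V$ and an integer $q\ge1$, the *block version* $G^{(q)}$ has vertex set $V\times\{1,\dots,q\}$. Distinct vertices $(v,r)$ and $(v',r')$ are adjacent if $v=v'$ or if $v$ is adjacent to $v'$ in $G$. This is the pattern obtained when every node carries $q$ unknowns.

**Theorem 3.1.** *Let $G$ be a graph with maximum degree $\Delta$. The following are equivalent.*

(a) *$G$ is a comparability graph.*

(b) *$G^{(q)}$ is minor-reducing for every $q\ge1$.*

(c) *For some $q\ge\max(\Delta,1)$, the pattern $G^{(q)}$ gives $\det\widetilde A\le\det A$ for every irreducible Stieltjes matrix $A$ with unit diagonal.*

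**Proof.** Suppose that $G$ is the comparability graph of $\preceq$. Put $(v,r)\prec(v',r')$ if $v\prec v'$, or if $v=v'$ and $r<r'$. The comparability graph of this order is $G^{(q)}$. So (a) implies (b) by Theorem 2.2. Clearly (b) implies (c).

Suppose now that $G$ is not a comparability graph and that $q\ge\Delta$. By Lemma 3.1 it suffices to find an odd ring in $G^{(q)}$.

*Step 1: an odd cycle in an auxiliary graph.* We use the theorem of Ghouila-Houri [6] and Gilmore and Hoffman [7] (see also [8, Chapter 5]). It states that a graph that is not a comparability graph has a closed walk $v_0,v_1,\dots,v_{\ell-1},v_0$ of odd length along its edges in which, for every $k$ modulo $\ell$, the vertices $v_{k-1}$ and $v_{k+1}$ are equal or nonadjacent.

Call the maximal co-connected subsets of $K_v$ its *co-components*. They partition $K_v$. The nodes of Gallai's knotting graph $\Gamma$ [5] are the pairs $(v,C)$, where $C$ is a co-component of $K_v$. Nodes $(v,C)$ and $(v',C')$ are adjacent if $v'\in C$ and $v\in C'$. In the walk above, $v_{k-1}$ and $v_{k+1}$ lie in the same co-component of $K_{v_k}$. So $\Gamma$ has a closed walk of odd length.

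Among the shortest odd closed walks of $\Gamma$, choose one, say $(v_k,C_k)$ with $k$ modulo $\ell$, that maximizes $\sum_k|C_k|$. A shortest odd closed walk is a cycle, so its nodes are distinct and $\ell\ge3$. We have $v_{k-1},v_{k+1}\in C_k$. These two vertices differ, for otherwise $C_{k-1}$ and $C_{k+1}$ would both be the co-component of $K_{v_{k-1}}$ that contains $v_k$, and two nodes would coincide. Thus $|C_k|\ge2$.

*Step 2: for every $k$, some vertex of $C_{k+1}$ is distinct from and nonadjacent to some vertex of $C_k$.* Write $Y=C_k$ and $X=C_{k+1}$. If $X$ and $Y$ share a vertex, the claim holds, because $Y$ is co-connected and $|Y|\ge2$. So suppose, for a contradiction, that $X$ and $Y$ are disjoint and that every vertex of $X$ is adjacent to every vertex of $Y$.

For $x\in X$, the co-connected set $Y$ lies in a co-component $Y_x$ of $K_x$. The node $(x,Y_x)$ is adjacent to $(v_{k+1},X)$, since $v_{k+1}\in Y$. It is also adjacent to $(v_{k-1},C_{k-1})$. Indeed, $v_{k-1}\in Y$, so $X$ is a co-connected subset of $K_{v_{k-1}}$. It contains $v_k\in C_{k-1}$, and hence $X\subseteq C_{k-1}$.

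We may therefore replace $(v_k,Y)$ by $(x,Y_x)$ in the closed walk. By maximality, $Y_x=Y$. Thus $Y$ is a co-component of $K_x$ for every $x\in X$. The same argument with the walk reversed shows that $X$ is a co-component of $K_y$ for every $y\in Y$.

It follows that every neighbour in $\Gamma$ of a node $(x,Y)$, $x\in X$, is a node $(y,X)$, $y\in Y$, and conversely. These nodes form a bipartite connected component of $\Gamma$. It contains $(v_k,C_k)$ and hence the whole odd cycle, which is a contradiction.

*Step 3: the ring.* A vertex $u$ of $G$ lies in at most $\Delta$ of the sets $C_k$, counted by their indices. Indeed, $u\in C_k$ forces $v_k$ to be a neighbour of $u$, and $u$ and $v_k$ together determine the node $(v_k,C_k)$. Since $q\ge\Delta$, we can choose pairwise disjoint sets $C'_k$ in $G^{(q)}$ such that $C'_k$ consists of one copy of each vertex of $C_k$. These sets are co-connected.

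Let $p_k\in C'_k$ be the copy of $v_{k+1}$. Then (R1) holds because $C_{k+1}\subseteq K_{v_{k+1}}$. The set $C_{k+2}$ is co-connected, has at least two elements and contains $v_{k+1}$. So it contains a different vertex nonadjacent to $v_{k+1}$, which gives (R2). Finally, Step 2 provides a vertex $e_{k+1}\in C'_{k+1}$ that satisfies (R3). □

We do not know whether $q=1$ would suffice in (c) for every graph. For the patterns in common use, the next result shows that blocks are not needed.

### 3.3. Band and grid patterns

**Theorem 3.2.** (a) *The band pattern $K_i=\{j:0<|i-j|\le m\}$ of order $n$, with $m\ge1$, is minor-reducing if and only if $m=1$ or $n\le2m+2$. For $m\ge2$, the supremum of $\det\widetilde A/\det A$ over the irreducible Stieltjes matrices is at least*

$$(9/8)^{\lfloor n/(2m+3)\rfloor}.$$

(b) *The five-point pattern on a rectangular grid is minor-reducing, and so is its $(2d+1)$-point analogue in dimension $d$.*

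(c) *The nine-point pattern on an $r\times s$ grid is minor-reducing if and only if $\min(r,s)\le3$. Otherwise (1.3) fails for a Stieltjes matrix.*

(d) *The periodic tridiagonal pattern of order $n\ge3$, used for the preconditioner $M_2$ in [13, Section 5], is minor-reducing if and only if $n=3$ or $n$ is even.*

**Proof.** (a) For $m=1$ the graph is bipartite. For $n=2m+2$, write $x_i=i$ and $y_i=m+1+i$, $i=1(1)m+1$. The $x_i$ form a clique, so do the $y_j$, and $x_i$ is adjacent to $y_j$ exactly when $j<i$. Order each clique by its subscripts, and put $y_j\prec x_i$ when $j<i$. This relation is transitive, so the pattern is a comparability graph. Smaller values of $n$ give induced subgraphs. Theorem 2.2 applies in all these cases.

For $m=2$ and $n=7$, the following is an odd ring:

$$\begin{aligned}C_1&=\{2,5,6\},&e_1&=6,&p_1&=5,\\ C_2&=\{3,7\},&e_2&=7,&p_2&=3,\\ C_3&=\{1,4\},&e_3&=1,&p_3&=4.\end{aligned} \tag{3.4}$$

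Co-connectedness and (R1) are immediate. The nonadjacent pairs $\{5,1\}$, $\{3,6\}$, $\{4,7\}$ give (R2), and $\{7,2\}$, $\{1,7\}$, $\{6,1\}$ give (R3).

For any $m\ge2$, the seven indices $1,\,2,\,m+1,\,m+2,\,m+3,\,2m+2,\,2m+3$ induce this same graph. Their translates give $\lfloor n/(2m+3)\rfloor$ disjoint rings, and Lemma 3.1 applies. When there is no ring, the stated bound is $1$ and follows by letting $A\to I$.

(b) These graphs are bipartite.

(c) Consider a grid with three rows. For adjacent points in different columns, let the point in the odd column be the smaller. Within an odd column, let the middle point be smaller than the two outer points. Within an even column, let it be larger.

In any chain $x\prec y\prec z$ of these relations, exactly one step changes the column. So $x$ lies in an odd column and $z$ in a neighbouring even column. Moreover, one of $x,z$ is a middle point, so they are adjacent and $x\prec z$. The pattern is thus a comparability graph, and so are those of grids with fewer rows.

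A $4\times4$ grid contains the odd ring $C_k=\{e_k,p_k\}$ with

$$e_1=(1,1),\ p_1=(2,3),\qquad e_2=(1,4),\ p_2=(3,2),\qquad e_3=(4,1),\ p_3=(2,2).$$

Indeed, the $p_k$ form a triangle, and the only other edges among these six points are the three edges $\{p_k,e_{k+1}\}$.

(d) The graph is a cycle. It is complete for $n=3$ and bipartite for even $n$. For odd $n\ge5$, take $A=I-t\Pi_n$ with $0<t<1$. By (W1), $S=t\Pi_n$, so $\det P=1+t^n>1$. □

## 4. Preconditioners with an arbitrary pattern

We now ask by how much (1.3) can fail. The upper bound comes from an inequality of Hadamard type for quotients of M-matrices.

**Lemma 4.1.** *Let $A$ and $M$ be nonsingular M-matrices of order $n$, and suppose that $P=MA^{-1}$ is entrywise nonnegative. Then*

$$\det P\le\frac{n^n}{n!}\prod_{i=1}^np_{ii}. \tag{4.1}$$

**Proof.** We use induction on $n$, the case $n=1$ being trivial. Since $0<m_{ii}\le p_{ii}a_{ii}$, we may scale the rows of $M$ and $P$ so that $p_{ii}=1$ for all $i$. Then $m_{ii}\le a_{ii}$.

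Choose positive vectors $x,y$ with $x^{\mathrm T}A\ge0$ and $y^{\mathrm T}M\ge0$. Let $v$ be an index that maximizes $x_v/y_v$, and put $\beta=V\setminus\{v\}$. The inequalities $M[v,\beta]\le0$ and $x^{\mathrm T}A\ge0$ give

$$P[v,\beta]A[\beta]\le-A[v,\beta]\le x_v^{-1}x_\beta^{\mathrm T}A[\beta].$$

Multiplying by $A[\beta]^{-1}\ge0$, we obtain $p_{vi}\le x_i/x_v\le y_i/y_v$ for $i\in\beta$. Put $c_i=-m_{iv}/m_{vv}\ge0$. Since $(y^{\mathrm T}M)_v\ge0$,

$$\sum_{i\in\beta}c_ip_{vi}\le\frac1{y_vm_{vv}}\sum_{i\in\beta}y_i|m_{iv}|\le1. \tag{4.2}$$

Let $A'$ and $M'$ be the Schur complements of the $(v,v)$ entries in $A$ and $M$. Both are nonsingular M-matrices. For $i\in\beta$, put $z^{\mathrm T}=P[i,V]+c_iP[v,V]$. Then $z^{\mathrm T}A=M[i,V]+c_iM[v,V]$ vanishes in position $v$, and its restriction to $\beta$ is row $i$ of $M'$. Because $(z^{\mathrm T}A)_v=0$, this restriction also equals $z_\beta^{\mathrm T}A'$. Therefore

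$$M'=P'A',\qquad P'=P[\beta]+c\,P[v,\beta]\ge0,$$

and $\det P=(m_{vv}/a_{vv})\det P'\le\det P'$. The induction hypothesis, (4.2) and the arithmetic–geometric mean inequality now give

$$\det P\le\frac{(n-1)^{n-1}}{(n-1)!}\prod_{i\in\beta}(1+c_ip_{vi})\le\frac{(n-1)^{n-1}}{(n-1)!}\Bigl(\frac n{n-1}\Bigr)^{n-1}=\frac{n^n}{n!}.\qquad\square$$

**Theorem 4.1.** *Let $\gamma_k$ be the supremum of $\det\widetilde A[\alpha]/\det A[\alpha]$ over all nonsingular M-matrices of any order, all patterns, and all $\alpha$ with $|\alpha|=k\ge1$. Then*

$$3^{\lfloor(k-1)/3\rfloor}\le\gamma_k\le\frac{k^k}{k!}\le e^{k-1}. \tag{4.3}$$

**Proof.** The upper bound follows from Lemma 2.1 and from Lemma 4.1 applied to $P_\alpha$. Also $k^k/k!=\prod_{j=1}^{k-1}(1+1/j)^j\le e^{k-1}$.

For the lower bound we start from an identity matrix of order $1$, $2$ or $3$. It suffices to show that adding three indices can multiply $\det P$ by a factor arbitrarily close to $3$.

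Let $A=I-B$ and a pattern be given. Fix an index $z_0$, put $\beta=V\setminus\{z_0\}$, and write

$$P=\begin{pmatrix}1&r^{\mathrm T}\\c&P[\beta]\end{pmatrix}.$$

Add indices $z_1,z_2,z_3$ and put $\zeta=\{z_0,z_1,z_2,z_3\}$. For $0<\varepsilon<1$, form $\widehat B$ by multiplying row $z_0$ of $B$ by $\varepsilon$ and setting

$$\widehat b_{z_0z_1}=1-\varepsilon,\qquad\widehat b_{z_1z_2}=\widehat b_{z_2z_3}=\widehat b_{z_3z_0}=1,$$

all other new entries being zero. In $I-\widehat B$, the block on the three new indices is a unit triangular M-matrix. Its Schur complement is $A$ with row $z_0$ multiplied by $\varepsilon$. Hence $I-\widehat B$ is a nonsingular M-matrix.

For $i\in\beta$, add $z_1,z_2,z_3$ to $K_i$ if $z_0\in K_i$, and leave $K_i$ unchanged otherwise. For $j$ modulo $4$, put $\widehat K_{z_j}=K_{z_0}\cup\{z_{j+1},z_{j+2}\}$. We compute the new preconditioner $\widehat P$ by (W1).

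A walk counted in a row $i\in\beta$ may go around $\zeta$ any number of times whenever it arrives at $z_0$. This gives the factor $\sum_{j\ge0}(1-\varepsilon)^j=1/\varepsilon$, which cancels the factor $\varepsilon$ incurred on returning to $\beta$. Therefore

$$\widehat P[\beta]=P[\beta],\qquad\widehat P[\beta,\zeta]=\varepsilon^{-1}c\,g^{\mathrm T},\qquad g^{\mathrm T}=(1,1-\varepsilon,1-\varepsilon,1-\varepsilon).$$

Put $W=\widehat P[\zeta]$ and $d=(1,0,0,0)^{\mathrm T}$. Splitting each walk from $\zeta$ to $\beta$ at its last visit to $z_0$ gives $\widehat P[\zeta,\beta]=\varepsilon Wd\,r^{\mathrm T}$. With $\eta=(1-\varepsilon b'_{z_0z_0})^{-1}$, we also have

$$W=\begin{pmatrix}1&1-\varepsilon&1-\varepsilon&0\\0&1&1&1\\\eta&0&1&1\\\eta&\eta(1-\varepsilon)&0&1\end{pmatrix}.$$

So $\det W\to\det(I+\Pi_4+\Pi_4^2)=3$ as $\varepsilon\to0$. Since $g^{\mathrm T}d=1$, the Schur complement of $W$ in $\widehat P$ is $P[\beta]-cr^{\mathrm T}$. Hence $\det\widehat P=\det W\det P$ for small $\varepsilon$, as required. □

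We remark that, by (4.3), elimination multiplies the geometric mean of the moduli of the eigenvalues by less than $e$, whatever the pattern and the condition number of $A$. The best constant in this statement lies between $3^{1/3}$ and $e$. We have not determined it.

## 5. A numerical example

The ring (3.4) suggests the irreducibly diagonally dominant Stieltjes matrix

$$A=\begin{pmatrix}
20&0&-1&-19&0&0&0\\
0&39&0&0&-19&-19&0\\
-1&0&20&0&0&0&-19\\
-19&0&0&20&0&-1&0\\
0&-19&0&0&20&0&-1\\
0&-19&0&-1&0&20&0\\
0&0&-19&0&-1&0&20
\end{pmatrix}.$$

As in [13, Lemma 4.1], the matrix may have nonzero entries outside the pattern. For the pentadiagonal pattern, (1.2) gives the following nonzero entries of $S$:

$$s_{13}=s_{64}=s_{75}=\frac1{20},\qquad s_{31}=s_{57}=\frac{20}{39},\qquad s_{34}=s_{53}=\frac{19}{39},$$

$$s_{42}=\frac{380}{1160},\qquad s_{45}=\frac{361}{1160},\qquad s_{46}=\frac{419}{1160}.$$

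The block of $P$ on $\{1,2,6,7\}$ is the identity. Taking its Schur complement, we find

$$\begin{aligned}\det P&=(1-s_{31}s_{13})(1-s_{46}s_{64})(1-s_{57}s_{75})+s_{34}s_{45}s_{53}\\&=\Bigl(\frac{38}{39}\Bigr)^2\frac{24586}{23200}=1.00609\ldots\end{aligned}$$

Table 1 compares the band patterns for this matrix. For $m=1$ we have $S=0$. The bound for $m\ge3$ is the factor of the edge $\{1,4\}$ in (2.6), after normalizing the diagonal. The inequality fails only for $m=2$, the one half-bandwidth for which Theorem 3.2(a) permits a failure when $n=7$.

Table 1. Band patterns for the matrix of order 7

| Half-bandwidth $m$ | Comparability graph | $\det\widetilde A/\det A$ |
|---|---|---|
| 1 | yes | $1$ |
| 2 | no | $1.00609\ldots$ |
| 3, 4, 5, 6 | yes | at most $39/400$ |
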